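# Random Mirrors and Polynomial-Time Posterior Sampling for Gaussian Halfspaces with Small Constant Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflective Hamiltonian Monte Carlo (RHMC) was designed for highly piecewise densities, such as the posteriors of preference learning. Its correctness proof does not say whether these posteriors can be sampled efficiently. We study the basic example: a homogeneous halfspace in $\mathbb R^d$ with standard Gaussian prior and features, observed through $n$ labels that are flipped independently with known probability $\eta$. Each label creates a jump in the posterior. Suppose that $\eta$ is below a universal constant, $d$ is large, and $n\le\exp(d^{1/200})$. We prove that, with high probability, the posterior satisfies a Poincaré inequality with constant $2/\eta$, up to a stretched-exponentially small additive error. Consequently, RHMC started from the prior and given the observations one at a time samples the posterior in polynomial time, in total variation averaged over the data. The proof replaces each refracting boundary by a mirror that is present at random.

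## 1 Introduction

Afshar and Domke [1] extended Hamiltonian Monte Carlo to densities that jump across hyperplanes, by reflecting or refracting the momentum at each boundary. They proved that the resulting chain has the right stationary distribution. One of their motivations was preference learning [2]. There, each comparison reveals on which side of a hyperplane an unknown vector lies, and some comparisons are wrong.

The same model is known as the noisy perceptron, or as a halfspace with random classification noise. A good point estimate can be found in polynomial time [7], and the asymptotic Bayes error is known [5]. Sampling the posterior is a different problem. Without noise, the posterior is a Gaussian restricted to a convex cone, so log-concave methods apply [16]. With noise, it is positive on every cell of a hyperplane arrangement and jumps across every boundary. The bounded-perturbation principle [13] then loses a factor exponential in the number of jumps.

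Earlier guarantees for non-log-concave posteriors use other structure. Some need the posterior to be close to a Gaussian [6, 23]. Others need a smooth likelihood with local curvature [3, 19], possibly at the edge of a constraint set [25]. Diffusion samplers reach several models with $n$ proportional to $d$, with guarantees weaker than total variation [18]. The work closest in spirit is that of Huang, Mohanty, Rajaraman and Wu [14], who use weak Poincaré inequalities and annealing to sample spherical spin glasses. We know of no earlier polynomial-time total variation guarantee for the noisy halfspace posterior at constant noise when $n$ is comparable to, or larger than, a growing $d$.

In this paper we give such a guarantee. It holds for standard Gaussian prior and features, every sufficiently small constant noise rate, large $d$, and all $n\le\exp(d^{1/200})$. The proof writes the posterior as a mixture of truncated Gaussians, indexed by the set of boundaries that act as mirrors. We show that the mixing weights satisfy a local stability condition at a typical mirror set.

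The main difficulty is that stability at typical states does not rule out many well-separated clusters. We exclude these by adding observations one at a time, using the fact that the posterior mass of a discarded set is a martingale.

## 2 Refraction as Random Reflection

Let $\gamma=\mathcal N(0,I_d)$, and draw $\theta,a_1,\dots,a_n$ independently from $\gamma$. The label $y_i$ is $\operatorname{sign}(a_i\cdot\theta)$, flipped independently with probability $\eta<1/2$. Put
$$b_i=y_ia_i,\qquad K_i=\{q:b_i\cdot q\ge0\},\qquad h_i=1_{K_i},\qquad \lambda=\frac{1-2\eta}{\eta}.$$
The posterior after $j$ observations is
$$\pi_j(dq)\propto\gamma(dq)\prod_{i\le j}\bigl(1+\lambda h_i(q)\bigr).$$
Its potential jumps by $\Delta U=\log(1+\lambda)$ at each boundary. Expanding the product, as in the Edwards–Sokal representation [12], gives
$$\pi_j=\sum_{S\subset[j]}\nu_j(S)\,\mu_S,\qquad \mu_S=\gamma(\cdot\mid K_S),\qquad \nu_j(S)\propto\lambda^{|S|}\gamma(K_S),\tag{1}$$
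where $K_S=\bigcap_{i\in S}K_i$. Under $\mu_S$, the boundaries in $S$ are mirrors and the others are invisible.

The set $S$ has a statistical meaning. We may generate the labels by declaring each one *clean* with probability $1-2\eta$ and replacing the others by fair coins. Let $S^*$ be the clean set. By Bayes' rule, $\nu_j(S)\mu_S(dq)$ is the conditional law of $(S^*\cap[j],\theta)$ given $b_1,\dots,b_j$. Given $S^*$, the vectors $b_i$ with $i\notin S^*$ are independent standard Gaussians, independent of $\theta$ and of the clean data.

Algorithm 1 introduces the observations sequentially, as in [10].

---

**Algorithm 1: Sequential Mirror and RHMC Samplers**

Draw $q\sim\gamma$. For $j=1,\dots,n$, perform $t$ steps of one of the following kinds. Return $q$.

*Mirror step.* Put each $i\le j$ with $q\in K_i$ into $S$ independently with probability $\lambda/(1+\lambda)$. Then draw $q\sim\mu_S$.

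*RHMC step.* With probability $1/2$ do nothing. Otherwise apply the algorithm of [1] to $\pi_j$, with one leapfrog step of size $\epsilon$. Reject a trajectory that hits an intersection of boundaries or has more than $n$ boundary events.

---

Both steps are reversible for $\pi_j$. The first is a Gibbs sampler for (1). For the second this is the result of [1], since the added rejection rule is invariant under time reversal.

**Conventions.** The letters $c,C$ denote positive universal constants, while $c_\eta,C_\eta$ may depend on $\eta$. We take $\eta$ small, $d\ge d_0(\eta)$, and
$$L=d^{1/100},\qquad 1\le n\le e^{\sqrt L},\qquad \Lambda=n(1+\lambda).$$
The operator, Frobenius and $L^m$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_m$. We use the following standard facts.

- **(F1)** An $a$-strongly log-concave law satisfies $\operatorname{Var}f\le a^{-1}\mathbb E|\nabla f|^2$, and has Gaussian concentration and isoperimetry at scale $a^{-1/2}$. A smooth density $e^{-U}$ with $\nabla^2U\succ0$ satisfies the Brascamp–Lieb inequality $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ [4].
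- **(F2)** If all 1-Lipschitz functions have variance at most $v$ under a log-concave law, its Poincaré constant is at most $Cv$ [17]. A Poincaré inequality gives exponential tails for Lipschitz functions [4].
- **(F3)** For a standard Gaussian matrix $G$, with probability at least $1-e^{-u^2/2}$, we have $\|AGB\|\le\|A\|_F\|B\|+\|A\|\|B\|_F+u\|A\|\|B\|$ [24].

## 3 From Local Stability to Global Mixing

### 3.1 The Defect

Fix $j$, write $\nu=\nu_j$, and work on the support of $\nu$. For $i\notin S$ let
$$\alpha_i=\mu_S(K_i),\qquad r_i=\lambda\alpha_i,\qquad D_iF(S)=F(S\cup i)-F(S),$$
with $D_iF=0$ if $\alpha_i=0$. Sums run over indices outside $S$.

Consider the chain that adds $i$ at rate $r_i$ and deletes each element at rate one. It is reversible because $\nu(S)r_i=\nu(S\cup i)$. Let $\mathcal L$ be its generator, and set
$$F_t=e^{t\mathcal L}F,\qquad\mathcal E(F)=\nu\Bigl[\sum_ir_i(D_iF)^2\Bigr],\qquad\mathcal V(F)=\nu\Bigl[\sum_ir_i|D_iF|\Bigr].$$
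Define the *defect* of $S$ by
$$\delta(S)=\max_{|z_i|\le1}\Bigl\{\lambda^2\sum_{i\ne l}\operatorname{Cov}_{\mu_S}(h_i,h_l)z_iz_l-\frac12\sum_ir_i(1+r_i)z_i^2\Bigr\},\tag{2}$$
and let $\bar\delta_j=\nu_j[\delta]$. Note that $0\le\delta\le\Lambda^2$.

Vanishing of the defect at *every* $S$ is an instance of the criterion of Chen et al. [9, Theorem 1.9]. We will only know that the defect is small on average. The first lemma uses the Bochner method of [8].

**Lemma 1.** *If $0\le F\le1$, then*
$$\mathcal E(F_t)\le e^{-t}\mathcal E(F)+2\bar\delta_j.\tag{3}$$
*If $F(S)=\mu_S[f]$ with $0\le f\le1$, then*
$$\mathcal E(F)\le(1+\lambda)\,\nu[\operatorname{Var}_{\mu_S}f]+\bar\delta_j.\tag{4}$$

*Proof.* Write $\mathcal LF=B-A$, where $B=\sum_ir_iD_iF$ and $A(S)=\sum_{i\in S}D_iF(S\setminus i)$. For $i\neq l$ put $r_{il}=\lambda^2\mu_S(K_i\cap K_l)$ and $F_{il}=D_iD_lF$. Reversibility gives
$$\nu[A^2]=\mathcal E(F)+\nu\Bigl[\sum_{i\ne l}r_{il}(D_iF+F_{il})(D_lF+F_{il})\Bigr],$$
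$$\nu[AB]=\nu\Bigl[\sum_{i\ne l}r_{il}(D_iF+F_{il})D_lF\Bigr].$$
Hence
$$\nu[(\mathcal LF)^2]=\nu\Bigl[\sum_ir_i(1+r_i)(D_iF)^2-\sum_{i\ne l}(r_{il}-r_ir_l)D_iF\,D_lF+\sum_{i\ne l}r_{il}F_{il}^2\Bigr].$$
By (2) this is at least $\frac12\mathcal E(F)-\bar\delta_j$. Since $0\le F_t\le1$ and $\frac d{dt}\mathcal E(F_t)=-2\nu[(\mathcal LF_t)^2]$, we obtain (3).

For (4), fix $S$ and set $z_i=D_iF$, $g=\lambda\sum z_ih_i$ and $\Gamma=\sum r_iz_i^2$. Since $r_iz_i=\lambda\operatorname{Cov}_{\mu_S}(f,h_i)$, we have $\Gamma=\operatorname{Cov}_{\mu_S}(f,g)$. By (2),
$$\operatorname{Var}_{\mu_S}g\le\sum_ir_i\Bigl(\lambda-r_i+\frac{1+r_i}2\Bigr)z_i^2+\delta(S)\le(1+\lambda)\Gamma+\delta(S).$$
Insert this in $2\Gamma\le(1+\lambda)\operatorname{Var}_{\mu_S}f+(1+\lambda)^{-1}\operatorname{Var}_{\mu_S}g$ and average over $S$. ∎

### 3.2 Adding One Observation at a Time

Inequality (3) says that $F_t$ becomes locally constant. We must show that it becomes globally constant. Call a family $G$ of mirror sets an *$M$-core* if, for every family $A$,
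$$\min\{\nu(A\cap G),\nu(G\setminus A)\}\le M\,\mathcal V(1_A).$$
By integrating over level sets, this is equivalent to
$$\min_{u\in\mathbb R}\nu\bigl[|F-u|1_G\bigr]\le M\,\mathcal V(F)\quad\text{for all }F.\tag{5}$$
The next lemma is a trimming argument of the kind used in expander decompositions [21].

**Lemma 2.** *Let $m(A)=\nu(A\cap G')$. Suppose that $\min\{m(A),m(A^c)\}\le\frac M2\mathcal V(1_A)+a$ for all $A$. Then $G'$ contains an $M$-core $G$ with $\nu(G'\setminus G)\le10a$.*

*Proof.* If $\nu(G')\le10a$, take $G=\emptyset$. Otherwise choose $A_0$ to maximize $m(A_0)$ subject to $M\mathcal V(1_{A_0})\le m(A_0)\le2a$, and let $G=G'\setminus A_0$.

If $G$ is not a core, some $A$ has $M\mathcal V(1_A)<\nu(A\cap G)\le\nu(G\setminus A)$. Then $B=A_0\cup A$ satisfies
$$M\mathcal V(1_B)\le m(A_0)+\nu(A\cap G)=m(B).$$
Maximality forces $m(B)>2a$, so $m(B)/2+a<m(B)$. The hypothesis therefore gives
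$$\nu(G\setminus A)=m(B^c)\le m(B)/2+a\le2a+\nu(G\setminus A)/2.$$
Thus $\nu(G)\le8a$ and $\nu(G')\le10a$, a contradiction. ∎

**Lemma 3.** *Let $\delta_*=\max_{j\le n}\mathbb E\bar\delta_j$ and $T\ge1$. There is a function $\xi\ge0$ of the data with $\mathbb E\xi\le CT\Lambda^3(e^{-T}+\delta_*)^{1/2}$ such that, for all measurable $f:\mathbb R^d\to[0,1]$,*
$$\operatorname{Var}_{\pi_n}f\le(3+2\lambda)\,\nu_n[\operatorname{Var}_{\mu_S}f]+\xi.$$

*Proof.* We may assume $\delta_*\le1$. Let
$$M=4T,\qquad a_j=(1+\lambda)M\bigl(\Lambda^2e^{-T}+2\Lambda\bar\delta_j\bigr)^{1/2}.$$
For $0\le F\le1$ we have $\mathcal E(F)\le\Lambda$, and always $\mathcal V^2\le\Lambda\mathcal E$. So at stage $j$, (3) gives
$$(1+\lambda)M\,\mathcal V(F_T)\le a_j.\tag{6}$$

We construct $M$-cores $G_j$ for $\nu_j$, each depending only on $b_1,\dots,b_j$. Start with $G_0=\{\emptyset\}$. Given $G_{j-1}$, let
$$G'=\{S\subset[j]:S\cap[j-1]\in G_{j-1}\}.$$
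On subsets of $[j-1]$, the measure $\nu_j$ is proportional to $\nu_{j-1}$. Also $\nu_j(S\cup j)\le\lambda\nu_j(S)$. Hence
$$\nu_j\bigl[|F-u|1_{G'}\bigr]\le\sum_{S\in G_{j-1}}\Bigl((1+\lambda)\nu_j(S)|F(S)-u|+\nu_j(S\cup j)|D_jF(S)|\Bigr).$$
By (5) at stage $j-1$, it follows that $G'$ is a $(1+\lambda)M$-core.

We now remove the factor $1+\lambda$. Let $F=1_A$. Then $\nu_j|F_T-F|\le T\nu_j|\mathcal LF|\le2T\mathcal V(F)$. Applying the core property of $G'$ to $F_T$, and then (6), gives
$$\min\{\nu_j(A\cap G'),\nu_j(G'\setminus A)\}\le\tfrac M2\mathcal V(1_A)+a_j.$$
Lemma 2 supplies an $M$-core $G_j\subset G'$ with $\nu_j(G'\setminus G_j)\le10a_j$.

The update does not increase the expected discarded mass, because
$$\mathbb E\,\nu_j(G')=\mathbb P(S^*\cap[j-1]\in G_{j-1})=\mathbb E\,\nu_{j-1}(G_{j-1}).$$
Therefore $\mathbb E\,\nu_n(G_n^c)\le10\sum_j\mathbb Ea_j$.

Finally take $F(S)=\mu_S[f]$. By (5) and (6), $\operatorname{Var}F_T\le a_n+\nu_n(G_n^c)$. By (3),
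$$\operatorname{Var}F-\operatorname{Var}F_T=2\int_0^T\mathcal E(F_t)\,dt\le2\mathcal E(F)+4T\bar\delta_n.$$
Now use (4) and $\operatorname{Var}_{\pi_n}f=\nu_n[\operatorname{Var}_{\mu_S}f]+\operatorname{Var}F$. The claim holds with $\xi=a_n+\nu_n(G_n^c)+(4T+2)\bar\delta_n$. ∎

## 4 Local Stability

By Section 2, $\mathbb E\bar\delta_j$ is the expected defect of the true clean set. We first study the cone cut out by the clean labels, and then the way independent random boundaries cross it.

### 4.1 Clean Labels

Take $k\le n$ clean observations, with cone $K$ and posterior $\mu=\gamma(\cdot\mid K)$. Put $s=\max(1,k/d)$. Let $\mathbf e$ be the direction of the mean of $\mu$, chosen arbitrarily if the mean is zero. Write
$$x=x_0\mathbf e+W/s,\qquad W\perp\mathbf e.$$
Thus $\mu[W]=0$. The rescaled point is $X=(x_0,W)=\Sigma^{-1/2}x$, where $\Sigma=\mathbf e\mathbf e^\top+s^{-2}(I-\mathbf e\mathbf e^\top)$.

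**Lemma 4.** *With probability at least $1-e^{-cd}$, we have $\mu|W|\ge c\sqrt d$, and the law of $X$ under $\mu$ has Poincaré constant at most $C$.*

*Proof.* Call an event *typical* if it fails with probability at most $e^{-cd}$. Write $\hat\theta=\theta/|\theta|$ and $b_i=t_i\hat\theta+g_i$. Given $\theta$, the $t_i$ are half-normal, the $g_i$ are standard Gaussian in $\theta^\perp$, and all are independent. Typically $\sqrt d/2\le|\theta|\le2\sqrt d$ and every $|b_i|\le2\sqrt d$.

*Step 1: volume.* Let $Q=\{z:|b_i\cdot z|\le b_i\cdot\theta\text{ for all }i\}$, so that $\theta+Q\subset K$. By Šidák's inequality [22], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence typically
$$\gamma(sQ)\ge\prod_i\psi(st_i/4),\qquad\psi(u)=\mathbb P(|\mathcal N(0,1)|\le u).$$
Since $\psi^{-1/2}-1$ is integrable on $(0,\infty)$, we have $\mathbb E\,\psi(st_i/4)^{-1/2}\le1+C/s$. By Markov's inequality, typically $\gamma(sQ)\ge e^{-Cd}$.

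The symmetry of $Q$ and Jensen's inequality give
$$\mathcal N(z,\tau^2I)(K)\ge e^{-|z-\theta|^2/2\tau^2}\gamma(Q/\tau).\tag{7}$$
As $\gamma(Q)\ge s^{-d}\gamma(sQ)$, we get $\gamma(K)\ge e^{-Cd}s^{-d}$. A volume estimate gives $\gamma(|W|\le u\sqrt d)\le(Cu/s)^{d-1}$. So $\mu(|W|\le c\sqrt d)\le1/2$, which proves the first claim.

*Step 2: the nearest walls.* Fix a large universal integer $C_0$. If $s\le2C_0$, the second claim follows from (F1). Otherwise let $\mathcal I$ index the $C_0d$ smallest $t_i$. Typically the following hold:

- (a) $t_i\le C/s$ for $i\in\mathcal I$;
- (b) $\sum_{i\in\mathcal I}b_ib_i^\top\preceq Cd\,I$;
- (c) every unit $u\perp\theta$ has $g_i\cdot u\le-1$ for at least $|\mathcal I|/10$ indices $i\in\mathcal I$.

These follow from Chernoff's bound, (F3), and the Vapnik–Chervonenkis inequality for halfspaces [24], respectively.

Let $\Pi$ be the projection onto $\theta^\perp$. By (a) and (c), every $x\in K$ satisfies $|\Pi x|\le C\,\hat\theta\cdot x/s$. Hence $|\mathbf e-\hat\theta|\le C/s$, and
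$$(s^2\Pi+I)^{-1}\preceq s^{-2}I+\hat\theta\hat\theta^\top\preceq C\Sigma.\tag{8}$$

*Step 3: most of these walls cut off constant mass.* Add an auxiliary observation $y=\theta+Z/s$, with $Z\sim\gamma$ independent. The posterior $\mu_y$ is
$$\mathcal N\Bigl(\frac{s^2y}{1+s^2},\frac I{1+s^2}\Bigr)$$
restricted to $K$. Let $\mu^i$ be the same law with wall $i$ removed. Let $m$ and $m^i$ be the two means.

Given $y$ and the data, $\theta$ has law $\mu_y$. So typically $|m-\theta|\le2\sqrt d/s$, by (F1). By (a) and (b), all but $|\mathcal I|/20$ indices of $\mathcal I$ then satisfy $b_i\cdot m\le C_1\sqrt d/s$. Call this set of indices $\mathcal I'$. Conditioning on $b_i\cdot x\ge0$ increases the mean of $b_i\cdot x$, so $b_i\cdot m^i\le C_1\sqrt d/s$ on $\mathcal I'$.

Typically the centre of the Gaussian above is within $C\sqrt d/s$ of $\theta$. Then (7) bounds the density of every $\mu^i$ by $(Cs)^d$, whence
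$$\mu^i\bigl(|x-m^i|\ge c\sqrt d/s\bigr)\ge1/2.\tag{9}$$
Let $\chi$ equal one below $-C_1-1$, vanish above $-C_1$, and be linear in between. Define
$$H_i(b)=\mu^i\bigl[\chi\bigl(s\,b\cdot(x-m^i)/\sqrt d\bigr)\bigr].$$
This function is $d^{-1/2}$-Lipschitz, because $\operatorname{Cov}\mu^i\preceq s^{-2}I$. Under (9) it satisfies $\gamma[H_i]\ge2c_1$ for a universal $c_1>0$.

Both $H_i$ and the event (9) are determined by $y$ and the other walls. Given these and $\theta$, the vector $b_i$ has density at most $2$ with respect to $\gamma$. Gaussian concentration and a union bound show that typically $H_i(b_i)\ge c_1$ for all $i$. Thus
$$\mu^i(b_i\cdot x<0)\ge c_1\qquad(i\in\mathcal I').\tag{10}$$

*Step 4: walls produce curvature.* Let $f(x)=u\cdot x$. We claim that there is a vector field $v\in H^1(\mu_y)$, with zero normal trace on each facet of $K$, such that
$$u\cdot\mu_y[v]=\operatorname{Var}_{\mu_y}f\ge\mu_y\bigl[\|\nabla v\|_F^2+(1+s^2)|v|^2\bigr].\tag{11}$$

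To see this, replace the walls by the potential $M\sum_i\chi_0(b_i\cdot x)$, where $\chi_0\geq0$ is smooth and convex and vanishes exactly on $[0,\infty)$. Let $\mathcal L_M$ be the Langevin generator of the resulting law on $\mathbb R^d$. The space $\mathcal L_MC_c^\infty$ is dense in its mean-zero $L^2$ functions [11]. Choose $\varphi_M\in C_c^\infty$ with $\|\mathcal L_M\varphi_M+f-\mathbb Ef\|_2\to0$. Bochner's formula gives
$$\mathbb E(\mathcal L_M\varphi_M)^2\ge\mathbb E\bigl[\|\nabla^2\varphi_M\|_F^2+(1+s^2)|\nabla\varphi_M|^2\bigr].$$
As $M\to\infty$, the mass of $K$ tends to one, and the law conditioned on $K$ is always $\mu_y$. So a subsequence of $\nabla\varphi_M$ has a weak limit $v$ in $H^1(\mu_y)$ satisfying the inequality in (11).

Integration by parts gives $\mu_y[v\cdot\nabla\varphi]=\operatorname{Cov}_{\mu_y}(f,\varphi)$ for smooth Lipschitz $\varphi$, since the contribution of $K^c$ vanishes by Cauchy–Schwarz. Taking $\varphi=f$ gives the equality in (11). Green's formula gives the zero normal trace. This proves the claim.

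For $i\in\mathcal I'$, extend $b_i\cdot v$ by zero across facet $i$. By (10), the variance of this extension under $\mu^i$ is at least $c_1$ times its second moment. So (F1) gives
$$\mu_y[(b_i\cdot v)^2]\le Cs^{-2}\mu_y|\nabla(b_i\cdot v)|^2.$$
Sum over $\mathcal I'$, using (a) and (c) on the left and (b) on the right. This yields
$$s^2\mu_y|\Pi v|^2\le C\mu_y\bigl[\|\nabla v\|_F^2+|v|^2\bigr].$$
By (8) and Jensen's inequality, the right side of (11) is therefore at least $\mu_y[v]^\top(s^2I+c\Sigma^{-1})\mu_y[v]$. Cauchy–Schwarz now gives, typically,
$$\operatorname{Cov}\mu_y\preceq(s^2I+c\Sigma^{-1})^{-1}.\tag{12}$$

*Step 5: removing $y$.* For typical data, (12) fails with conditional probability at most $e^{-cd}$. Fix such data. The negative log density of $y$ has Hessian $s^2I-s^4\operatorname{Cov}\mu_y$. This is always at least $I/2$, and under (12) it is at least $c\Sigma^{-1}$. By Brascamp–Lieb, every 1-Lipschitz function of $\Sigma^{-1/2}y$ has variance at most $C+2s^2e^{-cd}\le C$.

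Adding an independent Gaussian of variance $1-s^{-2}$ along $\mathbf e$ raises this bound by at most one. It turns $\Sigma^{-1/2}y$ into $Y=X+Z'$, with $Z'$ an independent standard Gaussian.

The law of $X$ given $Y$ is 1-strongly log-concave. So a 1-Lipschitz $f$ satisfies
$$\operatorname{Var}(f(X)\mid Y)\le1,\qquad\bigl|\nabla\,\mathbb E[f(X)\mid Y]\bigr|=\bigl|\operatorname{Cov}(f(X),X\mid Y)\bigr|\le1.$$
Hence $\operatorname{Var}f(X)\le C$, and (F2) completes the proof. ∎

### 4.2 Noisy Labels

We need one estimate for random matrices.

**Lemma 5.** *Let $(X_i)$ and $(Y_l)$ be two families of at most $N$ random vectors in a Hilbert space, all independent and with finite moments. Put $\Sigma_X=\sum\mathbb EX_i\otimes X_i$, and define $\Sigma_Y$ likewise. For $m\ge2+\log N$, the operator norm of the matrix $(\langle X_i,Y_l\rangle)$ has $L^m$ norm at most*
$$C\|\Sigma_X\|^{1/2}\|\Sigma_Y\|^{1/2}+C\sqrt{mN}\,\max_{i,l}\|\langle X_i,Y_l\rangle\|_m.$$

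*Proof.* For at most $N$ independent vectors $Z_i$, the moment form of Rudelson's inequality [20] is
$$\Bigl(\mathbb E\Bigl\|\sum Z_i\otimes Z_i\Bigr\|^{m/2}\Bigr)^{1/m}\le C\Bigl\|\sum\mathbb EZ_i\otimes Z_i\Bigr\|^{1/2}+C\sqrt m\Bigl(\sum\mathbb E|Z_i|^m\Bigr)^{1/m}.$$
It follows from symmetrization and the noncommutative Khintchine inequality in the span of the $Z_i$.

Apply it to the columns of the matrix, conditionally on the $X_i$. The first term becomes $C\|\sum Z_i'\otimes Z_i'\|^{1/2}$, where $Z_i'=\Sigma_Y^{1/2}X_i$. Apply it again to the $Z_i'$, noting that $|Z_i'|^2=\sum_l\mathbb E[\langle X_i,Y_l\rangle^2\mid X_i]$. In both applications, each vector has $L^m$ norm at most $\sqrt N\max\|\langle X_i,Y_l\rangle\|_m$. ∎

**Lemma 6.** *There is a universal $\eta_0>0$ such that $\delta_*\le\Lambda^2e^{-cL}$ for $\eta\le\eta_0$ and $d\ge d_0(\eta)$.*

*Proof.* Since $\delta\le\Lambda^2$, we may discard events of probability $e^{-cL}$. Fix $j$, and condition on the clean set and the clean data. We may assume that Lemma 4 holds. By Chernoff's bound, we may also assume that the number of other labels is at most $4\eta\max(j,d)\le8\eta sd$.

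*Step 1: truncation.* Define
$$R=\mu|W|,\qquad\bar x_0=\mu[x_0],\qquad J=\bigl||W|-R\bigr|+|x_0-\bar x_0|,\qquad v=W/|W|.$$
Lemma 4 gives $c\sqrt d\le R\le C\sqrt d$ and $\mu(J>L)\le e^{-cL}$. From now on, replace $\mu$ by $\mu(\cdot\mid J\le L)$. This changes (2) by at most $C\Lambda^2e^{-cL}$.

For independent $v,v'$ and symmetric matrices $M$, the new measure satisfies
$$\mu[J^2]\le C,\qquad\mu[vv^\top]\preceq\frac CdI,\qquad\operatorname{Var}(v^\top Mv)\le\frac{C\|M\|_F^2}{d^2},\tag{13}$$
$$\mu^{\otimes2}\bigl(|v\cdot v'|>L^4/\sqrt d\bigr)\le e^{-cL^4}.\tag{14}$$
These follow from the Poincaré inequality before truncation. For the third bound, take $\|M\|_F=1$. Then $W^\top MW$ has variance $O(1)$ and mean $O(\sqrt d)$, while $\bigl||W|^{-2}-R^{-2}\bigr|\le CJd^{-3/2}$ when $J\le L$. For (14), use the exponential tail of the centred linear function $W\cdot v'$.

For a label that is not clean, now write $b_i=t_i\mathbf e+g_i$. Here $t_i$ and $g_i\in\mathbf e^\perp$ are independent standard Gaussians. Then
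$$h_i(x)=1\{g_i\cdot v\ge u_i(x)\},\qquad u_i(x)=-st_ix_0/|W|.$$
Put $\bar u_i=-st_i\bar x_0/R$. Before truncation $\mu|x|^2=d$, since $K$ is a cone. Thus $\bar x_0\le\sqrt d$, and $\bar x_0\ge\sqrt{d/2}$ once $s$ exceeds a universal $s_0$. Consequently
$$|\bar u_i|\le Cs|t_i|,\qquad|u_i(x)-\bar u_i|\le Cs|t_i|J/\sqrt d,\tag{15}$$
and $|\bar u_i|\ge cs|t_i|$ if $s\ge s_0$.

Call $i$ *near* if $s|t_i|\le L$. If $s<s_0$, all indices are near, outside an event of probability $e^{-cL^2}$. If $s\ge s_0$, any other index has $\mathbb E_{g_i}\min(\alpha_i,1-\alpha_i)\le e^{-cL^2}$. Since $|\operatorname{Cov}(h_i,h_l)|\le\min(\alpha_i,1-\alpha_i)$, we may keep only the near indices.

*Step 2: weights.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Set
$$P_i=\Phi(-\bar u_i),\qquad n_i^2=P_i(P_i+1/\lambda),\qquad\omega_i=\phi(\bar u_i)/n_i,\qquad\ell=\log\lambda.$$
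Note that $n_i\ge P_i\ge e^{-CL^2}$. The bound $\phi(u)\le(1+|u|)\Phi(-u)$ gives
$$\omega_i^2\le\min\bigl\{(1+|\bar u_i|)^2,\ \lambda(1+|\bar u_i|)\phi(\bar u_i)\bigr\}\le C\ell e^{-\bar u_i^2/8\ell}.$$
Integrating over $t_i$ gives $\mathbb E[\omega_i^2(1+s^2t_i^2)]\le C\ell^{5/2}/s$. For near indices these terms are at most $C\ell L^2$. By Chernoff's bound, we may assume that there are at most $dL$ near indices and that
$$\sum_{i\text{ near}}\omega_i^2(1+s^2t_i^2)\le\beta d,\qquad\beta=C\eta\ell^{5/2}\le1.\tag{16}$$

Condition on the $t_i$. Fix a partition of the near indices into $\mathcal I_1$ and $\mathcal I_2$. We will show that, with probability $1-e^{-cL}$,
$$\alpha_i\ge P_i/2\ \text{ for all near }i,\qquad\Bigl\|\Bigl(\frac{\operatorname{Cov}(h_i,h_l)}{n_in_l}\Bigr)_{i\in\mathcal I_1,\,l\in\mathcal I_2}\Bigr\|\le\frac1{16}.\tag{17}$$
This suffices. Indeed, (17) implies for all $z$ that
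$$4\lambda^2\sum_{\mathcal I_1\times\mathcal I_2}\operatorname{Cov}(h_i,h_l)z_iz_l\le\frac{\lambda^2}8\sum n_i^2z_i^2\le\frac12\sum r_i(1+r_i)z_i^2.$$
The average of the left side over all partitions is the first sum in (2). So the expected remaining defect is at most $4\Lambda^2$ times the failure probability of (17).

*Step 3: Hermite expansion.* In the orthonormal Hermite basis, $1\{z\ge u\}=\sum_ac_a(u)H_a(z)$, where
$$c_0=\Phi(-u),\qquad c_a=\phi(u)H_{a-1}(u)/\sqrt a,\qquad c_a'=-\sqrt{a+1}\,c_{a+1}.$$
We have $|H_a(u)|\le(C(1+|u|))^a$. With (15) this gives
$$|c_a(u_i(x))|\le CP_i(CL)^a,\qquad|c_a(u_i(x))-c_a(\bar u_i)|\le\frac{CP_iL^{a+3}}{\sqrt d}\quad(a\le2).\tag{18}$$
The first bound holds for every $a$. Decompose $h_i-P_i=A_i+B_i+R_i$, where
$$A_i=c_0(u_i(x))-P_i,\qquad B_i=\phi(\bar u_i)\,g_i\cdot v,$$
and $R_i$ is the remainder. Each term has the form $F(x,g_i\cdot v)$.

*Step 4: individual entries.* Let $m$ be an even integer in $[L,L+2]$, and let $\sigma^2=mL^4/\sqrt d$. Let $T_\sigma$ be the Gaussian noise operator, so that $T_\sigma H_a=\sigma^aH_a$. Write $[F]=\sup_x\|T_\sigma F(x,\cdot)\|_m$. We claim that
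$$\bigl\|\mu[F(x,g_i\cdot v)\,G(x,g_l\cdot v)]\bigr\|_m\le[F][G]+e^{-cL^3}\qquad(i\ne l),\tag{19}$$
when each of $F,G$ is one of the terms above or the constant one.

Expand the $m$th power using independent points $x_1,\dots,x_m$ from $\mu$. Let $I+E$ be the Gram matrix of their directions $v_1,\dots,v_m$. Suppose first that all overlaps are at most $L^4/\sqrt d$, so that $\|E\|\le\sigma^2$. Then $(g_i\cdot v_a)_a$ has the law of $\sigma Z+\sqrt{1-\sigma^2}Z'$, with $Z\sim\mathcal N(0,I+E/\sigma^2)$ and $Z'$ an independent standard Gaussian. The coordinates of $Z$ are standard normal. Integrating out $Z'$ and applying Hölder's inequality gives
$$\Bigl|\mathbb E\prod_aF(x_a,g_i\cdot v_a)\Bigr|\le[F]^m,$$
and likewise for $G$. By (14), the remaining tuples contribute at most $m^2e^{-cL^4}(Cm)^m$. This proves (19).

Put $\vartheta=L^4d^{-1/4}$. By (18) and the hypercontractive bound $\|H_a\|_m\le m^{a/2}$,
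$$[A_i]+[B_i]\le CP_i\vartheta,\qquad[R_i]\le CP_i\vartheta^2.$$
Taking $G=1$ in (19) gives $\|\alpha_i/P_i-1\|_m\le C\vartheta$. Markov's inequality then proves the first part of (17). It also follows from (19) that, for $i\ne l$,
$$\|\operatorname{Cov}(A_i+B_i,R_l)\|_m+\|\operatorname{Cov}(R_i,R_l)\|_m\le Cn_in_l\vartheta^3.\tag{20}$$

*Step 5: blocks containing a remainder.* Work in $L^2(\mu)$ modulo constants, with covariance as the inner product. Let $f$ be centred with variance one.

The kernel $\mathbb E[R_i(x)R_i(x')]$ is bounded by $C$. Recall that $\mathbb E[H_a(g\cdot v)H_{a'}(g\cdot v')]=1_{a=a'}(v\cdot v')^a$. So by (18), outside the event in (14),
$$\bigl|\mathbb E[R_i(x)R_i(x')]-c_2(\bar u_i)^2(v\cdot v')^2\bigr|\le CP_i^2L^{18}d^{-3/2}.$$
By (13), $\mu^{\otimes2}[f(x)f(x')(v\cdot v')^2]=\|\mu[fvv^\top]\|_F^2\le C/d^2$. Summing over at most $dL$ indices gives
$$\sum_i\mathbb E\operatorname{Cov}(f,R_i/n_i)^2\le CL^{19}d^{-1/2}.$$
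Next, (15) gives $|A_i|/n_i\le C\omega_is|t_i|J/\sqrt d$. By (13) and (16),
$$\sum_i\mu[A_i^2]/n_i^2\le C\beta,\qquad\sum_i\mathbb E\operatorname{Cov}(f,B_i/n_i)^2\le C\beta.\tag{21}$$
Apply Lemma 5 with these bounds and (20). With probability $1-Ce^{-L}$, all blocks of (17) that involve a remainder have norm at most $CL^{13}d^{-1/4}=o(1)$.

*Step 6: the other blocks.* For $a=1,2$, let $G_a$ have rows $g_i$, $i\in\mathcal I_a$, and let $\Omega_a=\operatorname{diag}(\omega_i)_{i\in\mathcal I_a}$. Then $\|\Omega_a\|\le C\sqrt\ell$ and $\|\Omega_a\|_F\le\sqrt{\beta d}$. By (F3), with probability $1-e^{-cd}$,
$$\|\Omega_aG_a\|\le C\sqrt{\ell d},\qquad\|\Omega_aG_a\|_F\le Cd\sqrt\beta.$$
By (13), the map $z\mapsto\sum z_iB_i/n_i$ into $L^2(\mu)$ has norm at most $C\sqrt\ell$. By (21), the corresponding map for the $A_i$ has norm at most $C\sqrt\beta$. So the $AA$, $AB$ and $BA$ blocks have norm at most $C\sqrt{\beta\ell}$.

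The $BB$ block is $\Omega_1G_1Q$, where $Q=\operatorname{Cov}(v)G_2^\top\Omega_2$ is independent of $G_1$. We have $\|Q\|\le C\sqrt{\ell/d}$ and $\|Q\|_F\le C\sqrt\beta$. So (F3) with $u=L$ bounds this block by $C\sqrt{\beta\ell}+o(1)$.

The norm in (17) is therefore at most $C\eta^{1/2}\ell^{7/4}+o(1)$. Since $\ell\le\log(1/\eta)$, this is below $1/16$ for $\eta\le\eta_0$ and large $d$. ∎

### 4.3 The Poincaré Inequality

**Theorem 1.** *There are universal constants $\eta_0,c>0$ with the following property. In the model of Section 2, let $0<\eta\le\eta_0$, $d\ge d_0(\eta)$ and $1\le n\le\exp(d^{1/200})$. Then there is a function $\xi_n\ge0$ of the data, with $\mathbb E\xi_n\le\exp(-cd^{1/100})$, such that every measurable $f:\mathbb R^d\to[0,1]$ satisfies*
$$\operatorname{Var}_{\pi_n}f\le\frac2\eta\sum_S\nu_n(S)\operatorname{Var}_{\mu_S}f+\xi_n.\tag{22}$$
*If $f$ is also Lipschitz, then*
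$$\operatorname{Var}_{\pi_n}f\le\frac2\eta\int|\nabla f|^2\,d\pi_n+\xi_n.$$

*Proof.* Combine Lemma 6 with Lemma 3 at $T=d$. Note that $3+2\lambda\le2/\eta$ and $\Lambda\le C_\eta e^{\sqrt L}$. For the last statement, apply (F1) to each $\mu_S$. ∎

## 5 Sampling

To pass from mirrors back to RHMC, we show that a single refracting boundary does not separate the proposals from nearby points. Let $\mathcal G$ be the set of $q$ with $|q|\le2\sqrt d$ that have at most one boundary within distance $C_\eta\epsilon\sqrt d$, for a sufficiently large $C_\eta$.

**Lemma 7.** *Let $\epsilon\le1/d$. If $x,x'\in\mathcal G$ lie on no boundary and $|x-x'|\le\epsilon$, then the RHMC transition laws from $x$ and $x'$ have common mass at least $c_\eta$.*

*Proof.* After the first half step, the momentum is Gaussian with identity covariance and mean of norm at most one. Split it into components parallel and perpendicular to the boundary near $x$, choosing any direction if there is none. The two components are independent.

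The parallel motion is unaffected by the boundary. So the two parallel proposals have common mass at least $c$ within distance $C\epsilon\sqrt d$ of the start.

If $x$ and $x'$ are on the same side, straight flights give both perpendicular proposals density at least $c/\epsilon$ on a common interval of length $\epsilon$. Otherwise, let $a\le\epsilon$ be the distance to the boundary from the point on the side of high potential. With perpendicular momentum $p\ge2$ toward the boundary, this point refracts and lands at depth
$$(\epsilon-a/p)\sqrt{p^2+2\Delta U}.$$
The depth increases with $p$ and has derivative at most $C_\eta\epsilon$. Put $B=\sqrt{4+2\Delta U}$. As $p$ runs over $[2,2B+2]$, the depth covers $[B\epsilon,(B+1)\epsilon]$. So the proposal has density at least $c_\eta/\epsilon$ on that interval, and so does the straight flight from the other point.

All these trajectories have momentum at most $C_\eta\sqrt d$, so they meet no other boundary. Refraction compensates the jump exactly. The half steps and the quadratic potential change the energy by at most $C_\eta\epsilon d$. Each trajectory is therefore accepted with probability at least $c_\eta$. ∎

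**Theorem 2.** *Assume the hypotheses of Theorem 1, and let $\exp(-d^{1/200})\le\kappa\le1/2$. Let $\hat\pi$ be the law of the output of Algorithm 1 given the data. Then $\mathbb E\|\hat\pi-\pi_n\|_{TV}\le\kappa$ in each of the following cases.*

*(a) Mirror steps are used, with $t=\lceil C_\eta\log(n/\kappa)\rceil$. This takes $O_\eta(n\log(n/\kappa))$ draws from Gaussians restricted to convex cones.*

*(b) RHMC steps are used, with $\epsilon=c_\eta\kappa/(n^3d)$ and $t=\lceil C_\eta\epsilon^{-2}\log(n/\kappa)\rceil$. This takes a number of real-arithmetic operations polynomial in $n$, $d$ and $1/\kappa$.*

*Proof.* Let $P$ be the kernel at stage $j$. Markov kernels contract total variation, so the error is at most the sum of the stage errors $\|\pi_{j-1}P^t-\pi_j\|_{TV}$. Also $d\pi_{j-1}/d\pi_j\le1+\lambda$.

(a) The mirror kernel is a positive semidefinite contraction of $L^2(\pi_j)$, with Dirichlet form $\nu_j[\operatorname{Var}_{\mu_S}f]$. By (22), for $0\le f\le1$,
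$$\operatorname{Var}(Pf)\le(1-\eta/2)\operatorname{Var}f+\eta\xi_j/2.$$
Iterate this, starting from $f=(1+\lambda)^{-1}d\pi_{j-1}/d\pi_j$. The stage error is at most $(1+\lambda)(e^{-\eta t/2}+\xi_j)^{1/2}$. Summing and taking expectations proves (a).

(b) Given $\theta$ with $|\theta|\ge\sqrt d/2$, each boundary is independently within distance $u$ of $\theta$ with probability at most $Cu$. Hence
$$\mathbb E\,\pi_j(\mathcal G^c)=\mathbb P(\theta\notin\mathcal G)\le C_\eta n^2d\epsilon^2+e^{-cd}.$$

Let $2c_*$ be the constant of Lemma 7. Take $A$ with $\pi_j(A)\le1/2$, and let $Q(A)=\int_AP(x,A^c)\,d\pi_j$. Ignoring the boundaries, which are null, define
$$A_1=\{x\in A\cap\mathcal G:P(x,A^c)<c_*\},\qquad A_2=\{x\in\mathcal G\setminus A:P(x,A)<c_*\},$$
and let $A_3$ be the rest of $\mathbb R^d$. By reversibility, $\pi_j(A_3)\le\pi_j(\mathcal G^c)+2Q(A)/c_*$.

By Lemma 7, the sets $A_1$ and $A_2$ are at distance at least $\epsilon$. Gaussian isoperimetry then gives $\mu_S(A_1)\mu_S(A_2)\le C\mu_S(A_3)/\epsilon$ for every $S$. Applying (22) to $1_{A_1}$ yields
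$$\pi_j(A)\le C_\eta Q(A)/\epsilon+\tau_j,\qquad\tau_j=C_\eta\pi_j(\mathcal G^c)/\epsilon+2\xi_j.$$

We now use the bound of Lovász and Simonovits [15]. Suppose a lazy chain satisfies $Q(A)\ge\varphi\,(\pi(A)-\tau)$ whenever $\pi(A)\le1/2$, and its initial density is at most $M$. Then its total variation error after $t$ steps is at most $M\tau+Me^{-\varphi^2t/2}$. The total expected error is thus at most
$$C_\eta n\bigl(n^2d\epsilon+e^{-cd}/\epsilon+e^{-cL}+e^{-c_\eta\epsilon^2t}\bigr),$$
which is at most $\kappa$ for the stated parameters. ∎

## 6 Conclusion

For Gaussian features and prior, small constant label noise, large $d$ and $n\le\exp(d^{1/200})$, the posterior of a halfspace can be sampled in polynomial time on average over the data. Its weak Poincaré constant is bounded by the cost of a single jump, however many jumps there are. Section 3 uses only the product form of the likelihood and the fact that the data come from the model, so it may be useful for other contaminated likelihoods.

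Two questions remain open. The constant $\eta_0$ is not computed, and the proof does not reach all $\eta<1/2$. Also, the RHMC bound uses one very short leapfrog step and has large exponents. It establishes tractability, but not a speed advantage over baseline HMC.

## References

[1] H. Mohasel Afshar and J. Domke. Reflection, refraction, and Hamiltonian Monte Carlo. *NIPS*, 2015.

[2] H. Mohasel Afshar, S. Sanner and E. Abbasnejad. Linear-time Gibbs sampling in piecewise graphical models. *AAAI*, 2015.

[3] R. Altmeyer. Polynomial time guarantees for sampling based posterior inference in high-dimensional generalised linear models. arXiv:2208.13296.

[4] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

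[6] A. Belloni and V. Chernozhukov. On the computational complexity of MCMC-based estimators in large samples. *Ann. Statist.*, 2009.

[7] A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

[8] A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 2006.

[9] X. Chen, Z. Chen, Z. Chen, Y. Yin and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.

[10] N. Chopin. A sequential particle filter method for static models. *Biometrika*, 2002.

[11] D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 2004.

[12] R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.

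[13] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.

[14] B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.

[15] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 1993.

[16] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[17] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, 2009.

[18] A. Montanari and Y. Wu. Posterior sampling in high dimension via diffusion processes. arXiv:2304.11449.

[19] R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.*, 2024.

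[20] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

[21] T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. *SODA*, 2019.

[22] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.

[23] R. Tang and Y. Yang. On the computational complexity of Metropolis-adjusted Langevin algorithms for Bayesian posterior sampling. arXiv:2206.06491.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] R. Wang, X. Chen and S. Chewi. Sampling from constrained Gibbs measures: with applications to high-dimensional Bayesian inference. arXiv:2602.22369.
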